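# Reducing Higher-order Binary Markov Random Fields with Few and Light Non-submodular Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hypergraph reduction of Fix, Gruber, Boros and Zabih turns a higher-order binary energy on $n$ variables into a quadratic one with at most $n$ non-submodular terms. The coefficients of those terms can be exponential in the clique size $d$, even when every clique potential takes values in $[0,1]$. We ask whether this is the price of having so few terms, and show that it is not. Every energy has an exact reduction whose only non-submodular terms are the same $n$ products $x_iy_i$, with coefficients at most four times the total range of the potentials containing $x_i$. In the worst case, for one clique, the number of terms is optimal up to an additive $O(\log d)$ and their weight is optimal up to a factor of 4. The cost is in new variables. The factor 4 uses doubly exponentially many per clique, a factor $4+\varepsilon$ uses $2^{O_\varepsilon(d\log d)}$, and a factor $O(d^\varepsilon)$ uses $2^{O(d/\varepsilon)}$. We also prove that the hypergraph reduction has exactly the least possible weight when all nonlinear coefficients are nonnegative. For arbitrary potentials of range 1, reductions that share its flat structure and have polynomially many non-submodular terms have best worst-case weight $2^{d/2}$, up to polynomial factors.

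## 1 Introduction

A higher-order binary MRF is commonly minimized by rewriting it as a quadratic function with extra variables and running QPBO [3], [4]. Only the quadratic terms with positive coefficients prevent an exact solution by min cut. Fix, Gruber, Boros and Zabih [1] therefore compare reductions by the number of these *non-submodular* terms and by their total weight. They report that lower weight goes with more variables labeled by QPBO.

Their reduction, which we call FGBZ, has at most one non-submodular term $x_iy_i$ per original variable. Its weight is $O(dW)$, where $W$ is the sum of the positive coefficients of the input polynomial. They also show that important vision energies are *locally complete*, so that a clique of size $d$ contributes about $2^d$ monomials. These monomials can cancel heavily, and $W$ can be of order $3^d$ for a potential with values in $[0,1]$.

This raises the question we answer here. **If we keep only the $n$ non-submodular terms $x_iy_i$, how large must their coefficients be?** It would be reasonable to expect exponential growth, since $d$ edges must supply all the non-submodularity of a table with $2^d$ unrelated entries. We show that four times the range of the table is enough, for every $d$.

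Section 2 reviews earlier work, and figure 1 summarizes the comparison. Section 3 gives the reduction, and section 4 decreases its size. Section 5 proves lower bounds for all reductions and identifies a class of inputs on which FGBZ is exactly optimal. Section 6 shows that the structure common to FGBZ and Ishikawa's reduction forces exponential weight.

| | New variables | Non-submodular terms | Non-submodular weight |
|---|---|---|---|
| HOCR [2] | $O(d2^d)$ | $\le\binom d2$ | $\ge 2^{d/2}/d^{O(1)}$ (§6) |
| FGBZ [1] | $O(2^d)$ | $\le d$ | $\ge 3^d/4-O(d)$ (§2.2) |
| Theorem 6.3 (flat) | $O(d2^d)$ | $\le d$ | $\le d^2 2^{d/2}$ |
| Theorem 4.2(b) | $2^{O(d/\varepsilon)}$ | $\le d$ | $O(d^{1+\varepsilon})$ |
| Theorem 4.2(a) | $2^{O_\varepsilon(d\log d)}$ | $\le d$ | $\le(4+\varepsilon)d$ |
| Theorem 3.4 | $2^{2^d+O(d)}$ | $\le d$ | $\le 4d$ |
| Any reduction (§5) | | $\ge d-\frac12\log d-1$ | $\ge d$ |

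Fig. 1. Worst-case resources for one potential on $d$ variables with values in $[0,1]$. Logarithms are base 2.

## 2 Related Work

### 2.1 Quadratizations

Write $\mathbb B=\{0,1\}$, $\bar x=1-x$ and $x_H=\prod_{i\in H}x_i$. The *range* of a function is its maximum minus its minimum. A *quadratization* of $f$ is a multilinear polynomial $g$ of degree at most 2 with $f(x)=\min_w g(x,w)$ for all $x$, where the new variables $w$ are binary. Let $N(g)$ be the number of positive quadratic coefficients of $g$, and $\mathrm{wt}(g)$ their sum. The function $g$ is submodular exactly when $N(g)=0$.

Negative monomials need no positive terms [5], [6], because

$$-x_H=\min_{w\in\mathbb B}\ w\Big(|H|-1-\sum_{i\in H}x_i\Big).\tag{1}$$

### 2.2 Reduction techniques

Ishikawa's HOCR [2] treats each positive monomial separately and joins all pairs of its variables by non-submodular terms.

FGBZ collects the positive nonlinear terms containing $x_i$ as $x_iP$. With $\lambda_i$ the sum of the coefficients of $P$, it uses

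$$x_iP=\min_{y_i\in\mathbb B}\ \big(\lambda_i x_iy_i+P-y_iP\big),\tag{2}$$

where $y_i=\bar x_i$ attains the minimum. It repeats this for each variable and finishes with (1).

A positive coefficient never decreases before its term is processed, so the resulting weight is at least the sum of the positive nonlinear coefficients. The parity of $d$ bits has range 1 and equals $\sum_{H\neq\emptyset}(-2)^{|H|-1}x_H$. On it, FGBZ has weight at least $(3^d-(-1)^d)/4-d$ for every variable order.

Later work has mostly concerned the number of new variables, which is $\Theta(2^{d/2})$ in the worst case [8] and much smaller for special functions [9]. We know of no published general reduction whose weight is subexponential in $d$ at fixed range, even without a limit on $N(g)$.

Kolmogorov [10] showed that every pseudo-Boolean function has a submodular relaxation on doubled variables. That does not settle our question, since submodular functions need not have submodular quadratizations [11].

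### 2.3 Amortized branching programs

The idea behind our construction comes from catalytic computation [12]. Potechin [13] proved that doubly exponentially many copies of any Boolean function can be computed by a branching program of linear size per copy. Cook and Mertz [14] gave trade-offs with fewer copies. We borrow the two passes of Potechin's program and his use of all Boolean functions as states.

Our smaller state spaces use the geometry of the Ruzsa–Szemerédi graphs of Fischer et al. [15] and of bounded matching vector families [16]. We combine these ingredients so that size per copy becomes non-submodular weight, and so that all of that weight falls on $n$ terms.

## 3 Reducing a Whole Clique at Once

We first isolate the form that FGBZ produces.

**Definition 3.1:** A submodular quadratic $S(x,y,w)$ is a *matched form* of $f:\mathbb B^d\to\mathbb R$ with *penalties* $\lambda_1,\dots,\lambda_d\ge0$ if, for all $x,y\in\mathbb B^d$,

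$$\min_w S(x,\bar x,w)=f(x)\qquad\text{and}\qquad \min_w S(x,y,w)+\sum_i\lambda_ix_iy_i\ \ge\ f(x).$$

Then $S+\sum_i\lambda_ix_iy_i$ is a quadratization of $f$. Matched forms of different potentials can be added while *sharing* the variables $y_i$, because $y=\bar x$ is optimal for all of them. Their penalties add.

We will build a flow network in which $x_i$ and $y_i$ switch arcs on and off. The penalty pays for the switched capacity, so that capacity must stay bounded although $2^d$ table entries have to be reachable. The following object lets the entries share it.

**Definition 3.2:** A *selector* of density $\rho>0$ for $\mathbb B^d$ is a finite set $\Omega$ with subsets $L_z,T_z$ of size $\rho|\Omega|$ and permutations $\pi_z$, one of each for every $z\in\mathbb B^d$, such that

$$\pi_z(L_z)=T_z,\qquad \pi_a(L_z)\cap T_z=\emptyset\quad\text{for }a\ne z.\tag{3}$$

**Theorem 3.3:** Given a selector of density $\rho$ on $\Omega$, every $f:\mathbb B^d\to\mathbb R$ of range $R$ has a matched form with all penalties equal to $2R/\rho$. It has at most $6d2^d|\Omega|$ variables $w$ and $O(4^d|\Omega|)$ terms.

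*Proof:* The case $R=0$ is trivial. By shifting and scaling, assume $R=1$ and $0\le f\le1$.

Let $Q=\mathbb B^d\times\Omega$ and $\kappa=1/(\rho|Q|)$. Let $\sigma_i(r,\omega)=(r\oplus e_i,\omega)$, an involution of $Q$. For $z\in\mathbb B^d$, define $\ell_z,\tau_z\in\mathbb B^Q$ by

$$\ell_z(r,\omega)=[\omega\in L_{r\oplus z}],\qquad \tau_z(r,\omega)=[\omega\notin T_{r\oplus z}].$$

Thus $\ell_z\circ\sigma_i=\ell_{z\oplus e_i}$, and likewise for $\tau$.

Introduce vectors of new variables $u^1,\dots,u^d,v^1,\dots,v^d\in\mathbb B^Q$, and set the constants $u^0=\ell_0$ and $v^0=\tau_0$. For $b,b'\in\mathbb B^Q$ put

$$G_i(b,b')=\kappa\sum_{p\in Q}b_p\big(1-y_i\,b'_p-x_i\,b'_{\sigma_ip}\big),$$

and define

$$F=\sum_{i=1}^d\Big(G_i(u^{i-1},u^i)+G_i(v^i,v^{i-1})\Big)+\kappa\sum_{(r,\omega)\in Q}\ \sum_{a\in\mathbb B^d}f(a)\,u^d_{r,\omega}\big(1-v^d_{r,\pi_{r\oplus a}(\omega)}\big).\tag{4}$$

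Every nonlinear monomial of $F$ has a negative coefficient. Reducing the at most $4d|Q|$ cubic monomials by (1) gives a submodular quadratic $S$ of the stated size. It remains to check Definition 3.1 for $F$, minimized over $u$ and $v$.

**Step 1: $y=\bar x$, upper bound.** When $y_i=\bar x_i$, the function $G_i$ equals

$$D_i(b,b')=\kappa\sum_{p\in Q}b_p\big(1-b'_{\sigma_i^{x_i}p}\big).$$

Let $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$, and choose $u^i=\ell_{x^{(i)}}$ and $v^i=\tau_{x^{(i)}}$. Then $u^i\circ\sigma_i^{x_i}=u^{i-1}$ and $v^{i-1}\circ\sigma_i^{x_i}=v^i$, so all the $D_i$ terms vanish. The last sum in (4) becomes

$$\kappa\sum_{r,a}f(a)\,\big|\{\omega\in L_{r\oplus x}:\ \pi_{r\oplus a}(\omega)\in T_{r\oplus x}\}\big|.$$

By (3), only $a=x$ contributes. The value is $\kappa\,2^d\rho|\Omega|\,f(x)=f(x)$.

**Step 2: $y=\bar x$, lower bound.** Now $F$ is a sum of nonnegative terms $c\,\xi(1-\eta)$, which we view as arcs $\xi\to\eta$ of capacity $c$. For each $(r,\omega)$ with $\omega\in L_{r\oplus x}$, put

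$$p_i=(r\oplus x\oplus x^{(i)},\ \omega),\qquad q_i=(r\oplus x\oplus x^{(i)},\ \pi_{r\oplus x}(\omega)).$$

Then

$$u^0_{p_0}\to u^1_{p_1}\to\dots\to u^d_{p_d}\to v^d_{q_d}\to\dots\to v^1_{q_1}\to v^0_{q_0}$$

is a path. Its middle arc is the term $a=x$ of (4) and has capacity $\kappa f(x)$. Its other arcs have capacity $\kappa\ge\kappa f(x)$.

The path starts at the constant 1 and, by (3), ends at the constant 0. Every assignment therefore pays at least $\kappa f(x)$ on it. There are $\rho|Q|=1/\kappa$ such paths. They are disjoint, since each $p_i$ and each $q_i$ determines $(r,\omega)$. Hence $F\ge f(x)$.

**Step 3: arbitrary $y$.** If $x_i=y_i=0$, then $G_i(b,b')=\kappa\sum_pb_p\ge D_i(b,b')$. If $x_i=y_i=1$, then

$$G_i(b,b')=D_i(b,b')-\kappa\sum_pb_pb'_p\ \ge\ D_i(b,b')-1/\rho .$$

In all cases $G_i+x_iy_i/\rho\ge D_i$. Each $G_i$ occurs twice in (4), so

$$F(x,y,u,v)+\frac2\rho\sum_ix_iy_i\ \ge\ F(x,\bar x,u,v)\ \ge\ f(x).\qquad\square$$

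### 3.1 The method

**Theorem 3.4:** Let $f=\sum_C f_C(x_C')$ be any energy on $n$ binary variables, where $x'_C$ denotes the variables of the clique $C$ and $f_C$ has range $R_C$. Then $f$ has a quadratization

$$g(x,y,w)=S(x,y,w)+\sum_{i=1}^n\Big(4\sum_{C\ni i}R_C\Big)\,x_iy_i$$

with $S$ submodular. In particular, $N(g)\le n$ and $\mathrm{wt}(g)\le4\sum_C|C|R_C$. A clique of size $d$ contributes $2^{2^d+O(d)}$ variables to $w$.

*Proof:* For a clique of size $d$, let $\Omega$ be the set of all functions $\omega:\mathbb B^d\to\mathbb B$. Let $L_z=\{\omega:\omega(z)=0\}$ and $T_z=\{\omega:\omega(z)=1\}$, and let $\pi_a$ flip the value at $a$. This is a selector of density $1/2$. Apply Theorem 3.3 to each clique and add the matched forms. □

The graph of $S$ can be fixed in advance from the cliques alone. In a fusion move, $R_C$ is at most the range of the underlying multi-label potential. A bounded prior therefore gives bounded penalties per clique, whatever the proposal and the clique size.

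## 4 Fewer New Variables

In a selector, the pairs $(\omega,\pi_a(\omega))$ with $\omega\in L_a$ form $2^d$ induced matchings in a bipartite graph. Such graphs can be made much smaller than the one above.

**Lemma 4.1:** Let $h,m$ be positive integers, and let $c_a\in\mathbb Z^k$ for $a\in\mathbb B^d$ satisfy

$$h\le\|c_a-c_z\|_2^2\le m-h\qquad\text{for }a\ne z.$$

Then there is a selector of density $h/m$ with $|\Omega|=m^{k+1}$.

*Proof:* Let $\Omega=\mathbb Z_m^k\times\mathbb Z_m$ and $I=\{0,\dots,h-1\}\subseteq\mathbb Z_m$. Put $\phi_z(\xi,s)=s+\langle\xi,c_z\rangle$, and define

$$L_z=\{\phi_z\in I\},\qquad T_z=\{\phi_z+\|c_z\|^2\in I\},\qquad \pi_a(\xi,s)=(\xi-2c_a,\ s+\|c_a\|^2).$$

Both sets have density $h/m$, and

$$\phi_z(\pi_a(\omega))+\|c_z\|^2=\phi_z(\omega)+\|c_a-c_z\|^2\pmod m.$$

Let $\omega\in L_z$. The right side lies in $I$ if $a=z$, and in $\{h,\dots,m-1\}$ otherwise. This proves (3). □

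**Theorem 4.2:** Every $f:\mathbb B^d\to\mathbb R$ of range $R$, with $d\ge2$, has the following matched forms.

(a) For $0<\varepsilon\le1$, one with penalties at most $(4+\varepsilon)R$ and $2^{O(\varepsilon^{-2}d\log(d/\varepsilon))}$ variables and terms.

(b) For each integer $4\le q\le d$, one with penalties $8q^2R$ and $2^{O(d\log d/\log q)}$ variables and terms.

*Proof:* (a) Let $\delta=\varepsilon/5$ and $k=\lceil3d/\delta^2\rceil$. Choose the $c_a$ independently and uniformly from $\mathbb B^k$. By Hoeffding's inequality, a given pair has Hamming distance outside $[(1-\delta)k/2,\ (1+\delta)k/2]$ with probability at most $2e^{-\delta^2k/2}$. There are fewer than $4^d/2$ pairs and $4^de^{-3d/2}<1$, so some choice has no such pair.

Apply Lemma 4.1 with $m=k$ and $h=\lceil(1-\delta)k/2\rceil$. Theorem 3.3 gives penalties at most $4R/(1-\delta)\le(4+\varepsilon)R$.

(b) Let $k=4\lceil3d/\log q\rceil$, and choose the $c_a$ independently and uniformly from $\{0,\dots,q-1\}^k$. A given pair agrees in at least $3k/4$ places with probability at most

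$$2^kq^{-3k/4}\le q^{-k/4}\le8^{-d}.$$

So for some choice all pairs differ in more than $k/4$ places, and their squared distances lie in $[k/4,\ k(q-1)^2]$.

Apply Lemma 4.1 with $h=k/4$ and $m=kq^2$. The density is $1/(4q^2)$ and $\log|\Omega|=O(k\log d)$. Theorem 3.3 completes the proof. □

For $0<\varepsilon\le 1$ and $d\ge4$, taking $q=\max(4,\lceil d^{\varepsilon/2}\rceil)$ in (b) gives penalties $O(d^\varepsilon R)$ and size $2^{O(d/\varepsilon)}$. For fixed $\varepsilon$ this is polynomial in the number $t=\Theta(2^d)$ of monomials of a locally complete clique. Part (a) gives constant penalties at size $t^{O_\varepsilon(\log\log t)}$. Both forms can be summed over cliques as in Theorem 3.4.

## 5 Worst Case Performance

The bounds in this section hold for all quadratizations, with any number of new variables.

Say that two assignments $p,p'$ *cross* a quadratic term if they give its two variables the values $(1,0)$ and $(0,1)$. Checking each monomial shows that every quadratic $g$ satisfies

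$$g(p\wedge p')+g(p\vee p')-g(p)-g(p')=\text{the sum of the coefficients of the crossed terms}.\tag{5}$$

**Theorem 5.1:** Every quadratization $g$ of $f=\sum_H\alpha_Hx_H$ on $n$ variables satisfies

$$\mathrm{wt}(g)\ \ge\ (n-1)f(\mathbf 1)+f(\mathbf 0)-\sum_{i=1}^nf(\mathbf 1-e_i)\ =\ \sum_{H\ne\emptyset}(|H|-1)\,\alpha_H .$$

*Proof:* Let $p_i$ extend $\mathbf 1-e_i$ by optimal values of the new variables, and let $m_j=p_1\wedge\dots\wedge p_j$. For $j\ge2$, the original variables are all 1 in $m_{j-1}\vee p_j$. By (5),

$$g(m_j)+f(\mathbf 1)\le g(m_{j-1})+f(\mathbf 1-e_j)+W_j,$$

where $W_j$ is the weight of the positive terms crossed by $m_{j-1}$ and $p_j$.

Once a term is crossed, both its variables are 0 in $m_j$ and in all later meets. It is never crossed again, so $\sum_jW_j\le\mathrm{wt}(g)$. Summing over $j$ and using $g(m_n)\ge f(\mathbf 0)$ gives the inequality.

For the equality, a monomial $x_H$ with $H\neq\emptyset$ contributes $(n-1)-(n-|H|)$, and a constant contributes 0. □

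**Corollary 5.2:** If $\alpha_H\ge0$ whenever $|H|\ge2$, the least weight of a quadratization of $f$ is exactly $\sum_{|H|\ge2}(|H|-1)\alpha_H$. FGBZ attains it for every variable order.

*Proof:* FGBZ applies (2) to each such monomial $|H|-1$ times, and each application adds $\alpha_H$ to the weight. □

Boros and Gruber [7] conjectured that a positive monomial of degree $d$ needs $d-1$ positive terms. Corollary 5.2 gives the corresponding statement for weight, and says nothing about the count.

The corollary also applies to the potentials $f_C=R_C\prod_{i\in C}x_i$. Hence, for *every* clique hypergraph and every choice of ranges, the worst-case optimal weight lies between

$$\sum_C(|C|-1)R_C\qquad\text{and}\qquad4\sum_C|C|R_C .$$

A single potential forces both the count and the weight to be large.

**Theorem 5.3:** Let $d\ge2$. Let $f$ be 0 on assignments with $\lfloor d/2\rfloor$ or $d-1$ ones, and 1 elsewhere. Every quadratization $g$ of $f$ has

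$$\mathrm{wt}(g)\ge d\qquad\text{and}\qquad N(g)\ge d-\tfrac12\log d-1 .$$

*Proof:* The first bound is Theorem 5.1.

For the second, mark one variable in each positive term. Take an optimal extension of each assignment with $\lfloor d/2\rfloor$ ones. Suppose two of these, $p$ and $p'$, agree on all marked variables. They then cross no positive term, and (5) gives $g(p\wedge p')+g(p\vee p')\le0$.

But $g\ge0$ everywhere, and $g(p\wedge p')\ge1$ because the meet has fewer than $\lfloor d/2\rfloor$ original variables equal to 1. This is a contradiction. Therefore $2^{N(g)}\ge\binom d{\lfloor d/2\rfloor}\ge2^d/(2\sqrt d)$. □

## 6 Flat Reductions

Our reduction connects its new variables in long paths. HOCR and FGBZ do not, and we now show that this difference matters.

**Definition 6.1:** The *core* of a quadratization consists of the original variables and all variables that occur in non-submodular terms. The quadratization is *flat* if no term joins two variables outside the core.

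HOCR and FGBZ are flat. So is every quadratization with no terms between new variables.

**Theorem 6.2:** There is a constant $c>0$ such that, for every $d$, some $f:\mathbb B^d\to\mathbb B$ has the following property. Every flat quadratization $g$ of $f$ satisfies

$$(\mathrm{wt}(g)+1)\,(d+N(g))^5\ \ge\ c\,2^{d/2}.$$

The proof compresses a light flat quadratization into a short description of $f$. The sampling step is Maurey's argument (see [17]). Controlling it through pairs of variables is an idea from hypergraph sparsification [18].

*Proof:* Let $g$ be a flat quadratization of a Boolean function $f$. Put $K=d+2N(g)+2$ and $M=\lceil\mathrm{wt}(g)\rceil+1$.

**Step 1: normal form.** Write $g=P+S$, where $P$ consists of the positive quadratic terms, and let $\mu=\min S$. Since $\min g\in\{0,1\}$, we have $-\mathrm{wt}(g)\le\mu\le1$.

By the max-flow min-cut theorem, $S-\mu$ is a nonnegative combination of terms $\xi$, $\bar\xi$ and $\xi\bar\eta$, where $\xi$ and $\eta$ are adjacent in $S$ (see [3]). The coefficients are the residual capacities of a maximum flow.

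Add to the core two dummy variables, fixed at 1 and 0. The core now has at most $K$ elements, and we write $X$ for an assignment to it. By flatness, each variable $w$ outside the core can be minimized out separately. It leaves a function

$$h_w(X)=\min\Big(\sum_i\alpha_{wi}X_i,\ \sum_j\beta_{wj}\bar X_j\Big),\qquad\alpha,\beta\ge0 .$$

A term $\gamma X_i\bar X_j$ inside the core has this form too, and we give it its own index $w$. Thus

$$f(x)=\min_{X\text{ extends }x}\Big(\mu+P(X)+\sum_wh_w(X)\Big).\tag{6}$$

Every minimizer in (6) has $\sum_wh_w(X)\le1-\mu\le M$.

**Step 2: bounding the coefficients.** Call an ordered pair $(i,j)$ *heavy* if $\sum_w\min(\alpha_{wi},\beta_{wj})>M$. Call $X$ *admissible* if no heavy pair has $X_i=1$ and $X_j=0$. Minimizers are admissible, so we may restrict (6) to admissible $X$.

Let $m_w$ be the maximum of $\min(\alpha_{wi},\beta_{wj})$ over pairs that are not heavy. Then $\sum_wm_w\le K^2M$.

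For admissible $X$, take the largest $\alpha_{wi}$ with $X_i=1$ and the largest $\beta_{wj}$ with $X_j=0$. This pair is not heavy, so $h_w(X)\le Km_w$. Capping every coefficient of $h_w$ at $Km_w$ therefore leaves its admissible values unchanged.

Discard the indices with $m_w=0$. On admissible assignments we now have $h_w=Km_w\hat h_w$, where $\hat h_w$ has the same form, with coefficients and admissible values in $[0,1]$. The total scale is $\Lambda=\sum_wKm_w\le K^3M$.

**Step 3: sampling.** If $\Lambda>0$, draw $s=64K^7M^2$ independent indices, each equal to $w$ with probability $Km_w/\Lambda$. Estimate $\sum_wh_w$ by $\Lambda$ times the average of the sampled $\hat h_w$.

At a given admissible $X$, Hoeffding's inequality bounds the probability of an error above $1/8$ by $2e^{-2K}$. There are at most $2^K$ assignments, so some sample has error at most $1/8$ on all admissible ones.

Record $K$, $M$, the heavy pairs, $\mu$, $\Lambda$, the coefficients of $P$, and those of the sampled functions. Rounding each number to $O(\log KM)$ bits adds an error below $1/8$. The record has $O(K^8M^2\log KM)$ bits. It determines (6) to within $1/4$, and so it determines $f$.

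**Step 4: counting.** There are $2^{2^d}$ Boolean functions and fewer binary strings of length below $2^d$. Some $f$ therefore has no record shorter than $2^d$ bits. Every flat quadratization of this $f$ has $K^8M^2\log KM=\Omega(2^d)$.

If $KM\ge2^d$, the theorem is immediate. Otherwise $\log KM\le K$, so $K^9M^2=\Omega(2^d)$, and the theorem follows. □

The exponent $d/2$ cannot be improved.

**Theorem 6.3:** Every $f:\mathbb B^d\to[0,1]$ has a flat quadratization $g$ with $O(d2^d)$ new variables, $N(g)\le d$ and $\mathrm{wt}(g)\le d^22^{d/2}$.

*Proof:* Let $t_H=\sum_{i\in H}x_i$, and expand $f-\frac12=\sum_H\hat f_H(-1)^{t_H}$. Parseval's identity and Cauchy–Schwarz give $\sum_H|\hat f_H|\le\frac12 2^{d/2}$.

The second differences of $(-1)^t$ are $\pm4$. Hence $\hat f_H(-1)^t-4|\hat f_H|\binom t2$ is concave on $\{0,\dots,|H|\}$. It is thus an affine function plus a nonnegative combination of the functions

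$$-\max(0,t-j)=\min_{w\in\mathbb B}w(j-t),\qquad 0<j<|H|.$$

With $t=t_H$, these give only submodular terms.

What remains is $\sum_H4|\hat f_H|\binom{t_H}2$. This is a quadratic with nonnegative coefficients and weight at most $d^22^{d/2}$. Applying (2) moves that weight onto at most $d$ terms. No two new variables are adjacent. □

## 7 Limitations

These results are theoretical. The graphs of sections 3 and 4 are far larger than those of FGBZ, and we make no claim that QPBO labels more variables on them.

Two gaps remain. The best worst-case penalty per unit of range lies between 1 and 4, and we have not determined it. We also do not know whether constant penalties are possible with $2^{O(d)}$ new variables. By Theorem 3.3, selectors of constant density and that size would suffice.
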